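\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of Exponential Convergence in a Model of\\ Adaptive Sinusoid Tracking in Electric Fish}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The electric fish \emph{Eigenmannia virescens} follows a slowly oscillating refuge with very little error. Yang, Oliveira, Whitcomb, Pait, Sznaier, and Cowan model this behavior by an adaptive frequency identifier that tunes an internal model, and show that the resulting loop converges exponentially to an ideal loop that knows the stimulus. We give a short, self-contained proof of their theorem, including the convergence of the identifier, under their hypotheses: the stimulus is a nonzero sinusoid with measured position and velocity, the delay is a Pad\'e approximant, and the ideal loop is Hurwitz. The proof has two steps. One period of the stimulus is a strict contraction of the identifier error, and one Gr\"onwall estimate then bounds the difference between the two loops. Convergence holds from every initial state, at a common rate, with an explicit prefactor that depends on that state. Two examples show that this dependence is unavoidable.
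\end{abstract}

\section{Introduction}

The glass knifefish \emph{Eigenmannia virescens} holds its place inside a moving shelter by swimming forward and backward, which makes it a convenient animal in which to study sensorimotor feedback \cite{cowan}. Its performance depends on how predictable the motion is. A slow sinusoid is followed more accurately on its own than as one component of a sum of sines \cite{roth}.

Yang \emph{et al.} \cite{yang} model single-sine tracking in two parts. An adaptive identifier estimates the motion and frequency of the refuge. The estimated frequency then tunes a damped oscillator inside the feedback loop, in the spirit of the internal model principle (IMP) \cite{francis}. Their main result \cite[Prop.~2]{yang} is that this loop converges exponentially to one supplied with the true signal and frequency. It rests on exponential stability of the identifier \cite[Prop.~1]{yang}. The proofs use a uniform stability theorem, an $L^2$ estimate, two applications of Barbalat's lemma, the equivalence of uniform asymptotic and exponential stability for linear systems, a theorem on vanishing perturbations, a separate bound on the adaptive loop, and a convolution estimate with two cases.

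The closest earlier work offers three other routes to the identifier. One can invoke the persistent excitation theorems of Morgan and Narendra \cite{morgan} or Anderson \cite{anderson}, whose proofs then carry the difficulty. One can construct a strict Lyapunov function \cite{mazenc,loria}, which requires extra terms and estimates to dominate them. Or one can use the invariance principle for periodic systems \cite{krasovskii}, as in early work on identification \cite{lion}, and then pass from asymptotic to exponential stability. For the second half of the problem, Afshar and Paunonen \cite[Lemmas 3.3 and 3.4]{afshar} compare a time-varying internal model loop with its limit in Hilbert space. Like \cite{yang}, they first obtain stability of the time-varying loop from a perturbation theorem.

This paper proves both propositions of \cite{yang}, under the same hypotheses, without any of these intermediate results. First, a nonzero identifier error must lose energy during one period of the stimulus. A linear map that shortens every nonzero vector in finite dimensions is a strict contraction, so exponential decay follows at once. Second, we write the difference of the two loops so that its forcing involves only the ideal trajectory. A single weighted estimate then finishes the proof, and stability of the time-varying loop is never needed as a separate step.

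Both devices are classical. The first is the finite-dimensional core of the link between observability and stability of periodic systems \cite{bittanti,paunonen}. The second is Bellman's treatment of integrable perturbations \cite{bellman}, and forcing by the limiting trajectory also appears in \cite{afshar}. Our contribution is the reduction of the whole theorem to these two short arguments, both given in full. We take for granted only basic linear algebra, existence and variation of constants for linear differential equations, and the exponential bound on $e^{Ht}$ for a Hurwitz matrix $H$.

\section{Model}

\subsection{Motivation}

An oscillator in a feedback loop helps to track a sinusoid when it is tuned to the right frequency. The fish is not told that frequency, so the model of \cite{yang} substitutes a running estimate. Frequency response calculations, on the other hand, use the time-invariant loop with the true frequency. The theorem justifies those calculations by showing that the two loops differ only by a transient.

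\subsection{Formulation}

The model is that of \cite{yang}, and we keep most of its notation. Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. The refuge position is
\[
r_1(t)=a\sin(\omega_0t+\phi),\qquad a\neq0,\quad \omega_0>0 .
\]
With $r=[r_1\ \ \dot r_1]^\top$ and $\theta=-\omega_0^2$, we have
\begin{equation}\label{eq:r}
\dot r=M^\top r+\theta Mr,\qquad M=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
\end{equation}
Fix a gain $\gamma>0$, a Hurwitz matrix $A_m\in\mathbb R^{2\times2}$, and a symmetric positive definite $Q$. Let $P$ be the symmetric positive definite solution of $A_m^\top P+PA_m=-Q$. The identifier is
\begin{equation}\label{eq:id}
\begin{aligned}
\dot{\hat r}&=M^\top\hat r+\hat\theta Mr+(A_m-M^\top)(\hat r-r),\\
\dot{\hat\theta}&=-\gamma(\hat r-r)^\top PMr .
\end{aligned}
\end{equation}
The frequency estimate in \cite{yang} is $(-\hat\theta)^{1/2}$, but \eqref{eq:id} does not keep $\hat\theta$ nonpositive. We set $\hat\omega=|\hat\theta|^{1/2}$, which agrees with that estimate whenever it is real and makes the model well defined for all initial states.

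\begin{problem}\label{prob1}
Show that $\hat r-r$, $\hat\theta-\theta$, and $\hat\omega-\omega_0$ tend to zero exponentially from every initial state.
\end{problem}

The loop consists of a second-order system in parallel with a damped oscillator, followed by the second-order Pad\'e approximant of a delay $\tau>0$. For real constants $k_1,\dots,k_4,\zeta$, let $A(\omega)$ be block diagonal with blocks
\[
\begin{bmatrix}0&1\\0&-k_3\end{bmatrix},\quad
\begin{bmatrix}0&1\\-\omega^2&-2\zeta\omega\end{bmatrix},\quad
\begin{bmatrix}0&1\\-\frac{12}{\tau^2}&-\frac6\tau\end{bmatrix},
\]
and let
\begin{align*}
B&=[0\ \ 1\ \ 0\ \ 1\ \ 0\ \ 0]^\top, & C&=[k_2\ \ k_1\ \ k_4\ \ 0\ \ 0\ \ {-12\tau}],\\
D&=[0\ \ 0\ \ 0\ \ 0\ \ 0\ \ \tau^{-2}]^\top, & F&=[k_2\ \ k_1\ \ k_4\ \ 0\ \ 0\ \ 0].
\end{align*}
Put $H=A(\omega_0)+DF-BC$ and $A_p(t)=A(\hat\omega(t))-A(\omega_0)$. The adaptive and ideal loops, with their sensory errors, are
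\begin{align}
\dot x&=(H+A_p(t))x+B\hat r_1, & e&=\hat r_1-Cx,\label{eq:x}\\
\dot x_c&=Hx_c+Br_1, & e_c&=r_1-Cx_c.\label{eq:xc}
\end{align}
Solved in this order, \eqref{eq:id}--\eqref{eq:xc} are linear equations with continuous coefficients, so their solutions exist for all $t\ge0$.

\begin{problem}\label{prob2}
When $H$ is Hurwitz, show that $l=x-x_c$ and $e-e_c$ tend to zero exponentially from every initial state.
\end{problem}

\section{Adaptive Identification}

Let $\Delta r=\hat r-r$, $\Delta\theta=\hat\theta-\theta$, and $\eta=(\Delta r,\Delta\theta)\in\mathbb R^3$. Subtracting \eqref{eq:r} from \eqref{eq:id} gives
\begin{equation}\label{eq:eta}
\Delta\dot r=A_m\Delta r+\Delta\theta\,Mr,\qquad
\Delta\dot\theta=-\gamma\Delta r^\top PMr .
\end{equation}
Since $Mr=[0\ \ r_1]^\top$, this system is linear in $\eta$ and has period $T=2\pi/\omega_0$.

\begin{proposition}\label{prop1}
The origin of \eqref{eq:eta} is globally exponentially stable: there are $\kappa,\nu>0$ such that every solution satisfies
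\begin{equation}\label{eq:decay}
\|\eta(t)\|\le\kappa e^{-\nu(t-t_0)}\|\eta(t_0)\|,\qquad t\ge t_0\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
As in \cite{yang}, take the energy $V=\Delta r^\top P\Delta r+\gamma^{-1}\Delta\theta^2$, and write $\|\eta\|_V=\sqrt V$ for the associated norm. Along \eqref{eq:eta} the cross terms cancel, leaving
\[
\dot V=-\Delta r^\top Q\Delta r\le0 .
\]
Suppose a solution loses no energy on $[0,T]$. Then $\Delta r\equiv0$ there, so the first equation of \eqref{eq:eta} gives $\Delta\theta\,r_1\equiv0$. At a time when $r_1\ne0$ we get $\eta=0$, so the constant value of $V$ is zero.

Hence the linear map $\eta(0)\mapsto\eta(T)$ strictly shortens every nonzero vector. Taking the maximum over the compact sphere $\|\eta(0)\|_V=1$ gives $q\in(0,1)$ with
\[
\|\eta(T)\|_V\le q\,\|\eta(0)\|_V
\]
for all solutions. By periodicity, the same holds across each interval $[nT,(n+1)T]$. At least $(t-t_0)/T-2$ of these intervals lie in $[t_0,t]$, and $V$ never increases, so
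\[
\|\eta(t)\|_V\le q^{(t-t_0)/T-2}\,\|\eta(t_0)\|_V .
\]
By equivalence of norms, this is \eqref{eq:decay} with $\nu=T^{-1}\ln(1/q)$.
\end{proof}

The frequency estimate inherits this decay, because
\begin{equation}\label{eq:omega}
\omega_0|\hat\omega-\omega_0|\le|\hat\omega^2-\omega_0^2|
=\big||\hat\theta|-|\theta|\big|\le|\Delta\theta| .
\end{equation}
This settles \textbf{Problem}~\ref{prob1}.

The argument also supplies a uniformity that \cite{yang} leaves implicit. There, uniform asymptotic stability is inferred from uniform stability and convergence of solutions. That inference fails for general time-varying systems, as $\dot\xi=-\xi/(1+t)$ shows, and periodicity is what makes it valid here.

\section{Online Internal Model Principle}

We turn to \textbf{Problem}~\ref{prob2}, the main theorem of \cite{yang}.

\begin{proposition}\label{prop2}
Suppose that every eigenvalue of $H$ has real part smaller than $-\lambda<0$. Let $\nu$ be as in Proposition~\ref{prop1} and put $\mu=\min(\lambda,\nu)$. There is a constant $K$ such that, for all initial states and all $t\ge0$,
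\begin{multline}\label{eq:main}
\|l(t)\|+|e(t)-e_c(t)|\le Ke^{K\|\eta(0)\|}\\
\times\Big(\|l(0)\|+\big(1+\|x_c(0)\|\big)\|\eta(0)\|\Big)e^{-\mu t}.
\end{multline}
\end{proposition}

\begin{proof}
The eigenvalue inequality is strict, so we can choose $\sigma>\lambda$ and $c>0$ with $\|e^{Ht}\|\le ce^{-\sigma t}$ for $t\ge0$. By \eqref{eq:xc}, the ideal state is bounded:
\[
\|x_c(t)\|\le X:=c\|x_c(0)\|+c\|B\||a|/\sigma .
\]
Subtract \eqref{eq:xc} from \eqref{eq:x} and substitute $x=l+x_c$:
\begin{equation}\label{eq:l}
\dot l=Hl+A_p\,l+g,\qquad g:=A_px_c+B\Delta r_1 .
\end{equation}
The only entries of $A_p$ that can be nonzero are $\omega_0^2-\hat\omega^2$ and $2\zeta(\omega_0-\hat\omega)$. Put $L=1+2|\zeta|/\omega_0$, $G=LX+\|B\|$, and $\beta=\kappa\|\eta(0)\|$. Then \eqref{eq:decay} and \eqref{eq:omega} give
\[
\|A_p(t)\|\le L\beta e^{-\nu t},\qquad \|g(t)\|\le G\beta e^{-\nu t}.
\]
Let $m(t)=e^{\mu t}\|l(t)\|$. Apply variation of constants to \eqref{eq:l} with the kernel $e^{H(t-s)}$ and multiply by $e^{\mu t}$. Since $\mu\le\nu$ and $\mu\le\lambda<\sigma$,
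\begin{align*}
m(t)&\le c\|l(0)\|+c\beta\!\int_0^t\! e^{-(\sigma-\mu)(t-s)}\big(G+Le^{-\nu s}m(s)\big)ds\\
&\le c\|l(0)\|+\frac{cG\beta}{\sigma-\lambda}+cL\beta\int_0^te^{-\nu s}m(s)\,ds .
\end{align*}
Call the last expression $u(t)$. Then $\dot u\le cL\beta e^{-\nu t}u$, and integrating gives $m(t)\le u(t)\le u(0)e^{cL\beta/\nu}$. That is,
\begin{equation}\label{eq:explicit}
\|l(t)\|\le c\Big(\|l(0)\|+\frac{G\beta}{\sigma-\lambda}\Big)e^{cL\beta/\nu}e^{-\mu t}.
\end{equation}
Finally, $e-e_c=\Delta r_1-Cl$ and $|\Delta r_1|\le\beta e^{-\mu t}$. Inserting the values of $\beta$ and $G$ yields \eqref{eq:main}.
\end{proof}

The proof uses the identifier only through the bounds $|\Delta r_1|,|\Delta\theta|\le\beta e^{-\nu t}$. Thus \eqref{eq:explicit} holds for any $\beta\ge0$ and $\nu>0$ for which those bounds are valid. This recovers the rate $\min(\lambda,\nu)$ of \cite{yang}, with no loss when $\lambda=\nu$. Because \eqref{eq:decay} is uniform in $t_0$, the bound \eqref{eq:main} also holds from any initial time with the same $K$.

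\section{Examples}

In \cite{yang}, the conclusion of Proposition~\ref{prop2} is called global exponential stability of $l$. The property derived there is exponential decay from every initial state, with constants that depend on that state. The bound \eqref{eq:main} gives this property and makes the dependence explicit. In particular, for each ideal trajectory $x_c$, the origin of the joint $(\eta,l)$ system is exponentially stable on every ball, with one rate for all balls.

The same term sometimes means a bound with a single overshoot constant for all initial states; see \cite{jenkins} for the distinction. The following examples, which play no part in the proofs above, show that this reading is false for the model.

\begin{example}[The bound must involve the identifier]
Take $l(0)=0$, $\Delta\theta(0)=0$, and $\Delta r_1(0)=1$. Then \eqref{eq:l} gives $\dot l(0)=B\ne0$. So no multiple of $\|l(0)\|$ bounds $\|l(t)\|$.
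\end{example}

\begin{example}[The overshoot is not uniform]
Fix the model parameters and $x_c$. Suppose that, for some $K_0\ge1$,
\[
\|l(t)\|\le K_0\big(\|l(0)\|+\|\eta(0)\|\big)
\]
for all $t\ge0$ and all $l(0),\eta(0)$. Let $\xi$ solve $\dot\xi=(H+A_p)\xi$ with $\xi(0)=[0\ 0\ 1\ 0\ 0\ 0]^\top$. The solution of \eqref{eq:l} with $l(0)=\rho\,\xi(0)$ is $\rho\,\xi(t)$ plus a term independent of $\rho$. Letting $\rho\to\infty$ shows that $\|\xi(t)\|\le K_0$, whatever $\eta(0)$ is.

Now take $\eta(0)=(0,0,-\Omega^2)$ with $\Omega>0$. By linearity, $\Delta\theta(t)=-\Omega^2h(t)$, where $h$ is continuous and independent of $\Omega$, and $h(0)=1$. Choose $0<t_1\le1/(2K_0)$ so that $\frac12\le h\le2$ on $[0,t_1]$. On this interval $\hat\theta<0$, $\hat\omega^2=\omega_0^2+\Omega^2h$, and
\[
\dot\xi_3=\xi_4,\qquad \dot\xi_4=-\hat\omega^2\xi_3-2\zeta\hat\omega\,\xi_4-C\xi .
\]
The first equation gives $\xi_3\ge\frac12$ on $[0,t_1]$. The second then gives $\xi_4(t_1)\le-\Omega^2t_1/4+O(\Omega)$, which contradicts $\|\xi\|\le K_0$ for large $\Omega$.
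\end{example}

\section{Conclusion}

For a nonzero sinusoidal stimulus and a Hurwitz ideal loop, the convergence theorem of \cite{yang} follows from a one-period contraction and one Gr\"onwall estimate. The first step needs only that the stimulus is periodic and not identically zero in \eqref{eq:eta}. The second uses the structure of the loop only through the bound $\|A_p\|\le L|\Delta\theta|$.

The rate $\nu$ can be computed by integrating \eqref{eq:eta} over one period, but we give no closed formula for it. As in \cite{yang}, the theorem concerns a single sinusoid and the Pad\'e form of the delay. For aperiodic regressors, the persistent excitation theory of \cite{morgan,anderson} remains the appropriate tool.

\end{document}
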